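# The global cost of accelerating Newton's method: one-point iterations for polynomial equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether an acceleration of Newton's method can save steps from a random starting point. For polynomials of degree $d$ with simple zeros in the unit disc, we prove that Newton's method, started uniformly in the disc of radius 10, comes within $\varepsilon\le 1/d$ of a zero in $O(d\log(1/\varepsilon))$ steps with probability at least an absolute constant. This bound is optimal, up to a factor depending on the method, among rational affine invariant one-point methods that are exact for linear equations and defined for $z^d$. Those which are essentially faster on $z^d$, such as the Super-Halley method, fail on a trinomial with probability tending to one. We also construct polynomials with all their zeros in $(-1,1)$ for which the Super-Halley method falls into a cycle from every real $x$ with $1<|x|\le R$, for fixed $R$, outside a set of measure $O(1/\log d)$.

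*Keywords:* Newton's method; Super-Halley method; Degree of logarithmic convexity; Global convergence; Complexity

## 1. Introduction

The convexity of a function can be used to correct the Newton step. A convenient measure for this purpose is the degree of logarithmic convexity $L_f=ff''/f'^2$. From it, Gutiérrez and Hernández [5] derived the Super-Halley method $x_{j+1}=G_f(x_j)$, where

$$G_f(x)=x-\left[1+\frac{L_f(x)}{2(1-L_f(x))}\right]\frac{f(x)}{f'(x)}.\tag{1}$$

Its order is three, and four for quadratic polynomials. They proved monotone convergence for convex decreasing functions such that

$$L_{f'}\le L_f<1\tag{2}$$

between the starting point and the zero. They also pointed out the difficulty of deciding convergence without (2).

The pole of (1) at $L_f=1$ suggests an advantage much larger than a gain of order. Far from the zeros of a polynomial of degree $d$, a Newton step multiplies the distance to them by about $1-1/d$, whereas a Super-Halley step halves it. This leads to our question. Can (1), or another one-point method, reach a zero essentially sooner than Newton's method and remain reliable?

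Reliability has to be understood in terms of probability. Newton's method converges from almost every real point when all the zeros are real [1]. For complex polynomials of degree at least four, however, McMullen [10] proved that no rational iteration is generally convergent. Hubbard, Schleicher and Sutherland [6] showed that the Newton basins always contain wide channels to infinity.

Concerning cost, Manning [9] found one zero with $O(d^2\log^2 d\,\log(d/\varepsilon))$ Newton steps in total. Bounds for finding all the zeros are given in Refs. [2,12]. They are nearly linear in $d$ per zero when the zeros are randomly distributed. Efficient modifications of Newton's method use Euler steps of growing order [13] or path lifting [7]. For the largest zero of a polynomial with only real zeros, higher derivatives give a true global acceleration [8].

In Section 2 we show that, without the first inequality in (2), the Super-Halley method can fail from nearly all points of an interval of convexity. This happens even for polynomials with real simple zeros.

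Section 3 contains the main results. We consider polynomials with simple zeros in the unit disc, a starting point uniformly distributed in $|z|\le10$, and an accuracy $\varepsilon\le1/d$. We prove that Newton's method, without damping, reaches that accuracy in $O(d\log(1/\varepsilon))$ steps with probability at least $1/500$. We then prove a lower bound of the same order for every rational affine invariant one-point method that is exact for linear equations and defined for $z^d$. The method may use any fixed number of derivatives. For non-rational methods satisfying a mild continuity condition, the lower bound holds with the loss of a factor $\log d$. To our knowledge, both the upper and the lower bounds are new. The lower bounds concern a single run, and do not cover multipoint methods or methods with memory.

## 2. Super-Halley method for polynomials with real zeros

Throughout the paper we write $g=f'/f$. Since $1-L_f=-g'/g^2$, we have

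$$G_f(x)=x-\frac12\left(\frac1{g(x)}-\frac{g(x)}{g'(x)}\right).\tag{3}$$

This map does not change when $f$ is multiplied by a constant, and it commutes with affine changes of variable.

Let $f$ be a real entire function. We call a compact interval $J$ a *trap* for $f$ if the following conditions hold:

- $J$ and $G_f(J)$ are disjoint and contain no zeros of $f$, $g$ or $g'$;
- $G_f\circ G_f$ maps $J$ into its interior, and $|(G_f\circ G_f)'|<1$ on $J$.

Every sequence that enters a trap tends to an attracting cycle of period two. If $f_j\to f$ locally uniformly in $\mathbb C$, a trap for $f$ is a trap for $f_j$ when $j$ is large.

**Lemma 2.1.** *There is a polynomial $p$ with real simple zeros that has a trap containing $0$ in its interior.*

**Proof.** Consider

$$f(x)=(x-a)x^Me^{-Mx},\qquad g(x)=M\left(\frac1x-1\right)+\frac1{x-a},$$

where $-3/16\le a\le-1/16$ and $M$ is a positive integer. Notice that $g'<0$.

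By (3), $G_f(x)\to(x^2+x)/2$ as $M\to\infty$, uniformly in $a$ and in a complex neighbourhood of $-1/2$. Fix $M$ large. Then $G_f$ has a real critical point $x(a)$ close to $-1/2$ that depends continuously on $a$, and $y(a)=G_f(x(a))$ is close to $-1/8$.

For $a=-3/16$ we have $y(a)>a$ and $g(y(a))<0$. For $a=-1/16$ we have $y(a)<a$. Let $a_1$ be the smallest parameter with $y(a_1)=a_1$. The function $a\mapsto g(y(a))$ is continuous for $a<a_1$ and tends to $+\infty$ as $a\uparrow a_1$. So it has a largest zero $a_0<a_1$, and it is positive on $(a_0,a_1)$.

On this interval $G_f(y(a))$ is continuous. By (3), it tends to $-\infty$ as $a\downarrow a_0$, and to $a_1>x(a_1)$ as $a\uparrow a_1$. Hence $G_f(y(a))=x(a)$ for some $a$. This cycle contains a critical point of $G_f$, so a small interval around $x(a)$ is a trap.

Since $e^{-Mx}=\lim_j(1-Mx/j)^j$, the function $f$ is a locally uniform limit of polynomials with real simple zeros. One of them has a trap, and a translation completes the proof. □

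We now place a small copy of this trap at a point through which nearly all sequences will pass. Let $r_1,\dots,r_m$ be the zeros of $p$, and put

$$v_i=1+\eta r_i,\qquad \Phi(v)=\prod_{i=1}^m(v-v_i)\prod_{j\ge m}\left(1-\frac{v}{j^2\pi^2}\right).$$

As $\eta\to0$, the function $\eta^{-m}\Phi(1+\eta x)$ tends to a non-zero multiple of $p(x)$. We can therefore fix $\eta>0$ such that $0<v_i<2$ and $\Phi$ has a trap $J$ containing $1$ in its interior.

For large $n$ consider

$$q_n(x)=\prod_{j=0}^n\left(x-\cos\frac{j\pi}{n}\right).$$

For $x=\cosh\theta$ this is a constant multiple of $\sinh\theta\sinh n\theta$. Define $f_n$ by replacing the $m$ largest zeros of $q_n$ by the numbers $1-v_i/(2n^2)$, and the $m$ smallest zeros by the negatives of these numbers. The polynomial $f_n$ is even or odd, and has $n+1$ simple zeros in $(-1,1)$.

Up to constant factors, $q_n(1-v/(2n^2))$ tends locally uniformly to $\sqrt v\sin\sqrt v$, so that $f_n(1-v/(2n^2))$ tends to $\Phi(v)$. Consequently, for large $n$,

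$$J_n=\{x:\ 2n^2(1-x)\in J\}\quad\text{is a trap for } f_n.\tag{4}$$

**Lemma 2.2.** *Let $R>1$. There is a constant $C$, depending only on $R$, such that for $x=1+u$ with $C/n^2\le u\le R-1$,*

$$G_{f_n}(x)-1=\frac{u^2(1+e_1)-n^{-2}(1+e_2)}{2x},\qquad |e_1|,|e_2|\le\frac{C}{n\sqrt u}.\tag{5}$$

**Proof.** Write $x=\cosh\theta$, $s=\sinh\theta$ and $P=x+ns$. The numbers $s$, $\theta$ and $\sqrt u$ are comparable. We have

$$\frac{q_n'}{q_n}=\frac{x}{s^2}+\frac ns\coth n\theta .$$

We compare $g=f_n'/f_n$ with

$$g_0=\frac x{s^2}+\frac ns=\frac P{s^2},\qquad g_0'=-\frac{1+xP}{s^4}.$$

Observe that $g_0\ge n/s$ and $|g_0'|\ge n/s^3$. Replacing $\coth n\theta$ by $1$ produces relative errors in $g$ and $g'$ that are exponentially small in $ns$. Each of the $2m$ displaced zeros has moved by $O(n^{-2})$ and stays at distance at least $u$ from $x$. This changes $g$ by $O(n^{-2}u^{-2})$ and $g'$ by $O(n^{-2}u^{-3})$. Thus

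$$g=g_0\left(1+O((ns)^{-3})\right),\qquad g'=g_0'\left(1+O((ns)^{-3})\right).$$

Let $G_0$ be the map (3) formed with $g_0$. Both $1/g_0$ and $|g_0/g_0'|$ are at most $s^2$, and so

$$G_{f_n}(x)-G_0(x)=O\left(n^{-2}(ns)^{-1}\right).$$

On the other hand,

$$G_0(x)=x-\frac{s^2}2\left(\frac1P+\frac P{1+xP}\right),$$

which gives

$$2x\,(G_0(x)-1)=u^2\left(1-\frac{(x+1)^2}{1+xP}\right)-\frac{xs^2}{P(1+xP)}.$$

Since $P=ns+O(1)$, we obtain (5). □

**Theorem 2.3.** *Let $R>1$. For every sufficiently large $d$ there is a polynomial of degree $d$, with $d$ simple zeros in $(-1,1)$, that has the following property. The Super-Halley sequence tends to an attracting cycle of period two for all real $x_0$ with $1<|x_0|\le R$, except for a set of measure at most $C_R/\log d$.*

**Proof.** Take $f_n$ with $n=d-1$. By symmetry we may suppose $x_0>1$. Write $x_j=1+u_j$, and fix a large constant $K$ depending on $R$. We distinguish two ranges.

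If $K/n^2\le u_j\le1/(Kn)$, then (5) gives

$$2n^2(1-x_{j+1})=1+O(K^{-1/2}).$$

So $x_{j+1}\in J_n$, and by (4) the sequence is trapped.

If $K/n\le u_j\le R-1$, then (5) gives

$$u_{j+1}=\frac{u_j^2}{2(1+u_j)}(1+e),\qquad |e|\le\frac{C'}{nu_j}\le\frac14.\tag{6}$$

In particular,

$$K/n^2\le u_{j+1}\le\min\{5u_j/8,\ u_j^2\}.\tag{7}$$

We discard the points with $u_0<K/n$. Let $j\ge1$ be the first index with $u_j<K/n$. By (7), the sequence is trapped unless

$$1/(Kn)<u_j<K/n.\tag{8}$$

It remains to measure the set where (8) holds. The function $\ell(u)=\log(1+2/u)$ satisfies

$$\ell\left(\frac{u^2}{2(1+u)}\right)=2\ell(u),\qquad |u\,\ell'(u)|\le1.$$

By (6), $\ell(u_{i+1})=2\ell(u_i)+O(1/(nu_i))$ for $i<j$. By (7), only a bounded number of the $u_i$ exceed $1/4$, and each later one is divided by at least $4$ in the next step. Hence $nu_i\ge c\,4^{j-i}$ for $i<j$, with $c>0$ depending only on $R$. It follows that

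$$\ell(u_j)=2^j\ell(u_0)+O\Big(\sum_{i<j}2^{j-i}4^{i-j}\Big)=2^j\ell(u_0)+O(1).$$

Under (8) we have $\ell(u_j)=\log n+O(1)$. Therefore $\ell(u_0)$ lies within $O(2^{-j})$ of $t_j=2^{-j}\log n$. Since $|du/d\ell|=O(e^{-\ell})$ for $0<u\le R-1$, these points $u_0$ form a set of measure

$$O\Big(\sum_{j\ge1}2^{-j}e^{-t_j}\Big)=O\Big(\frac1{\log n}\sum_{j\ge1}t_je^{-t_j}\Big)=O\Big(\frac1{\log n}\Big).\qquad\square$$

**Note.** To the left of its smallest zero, $f_n$ or $-f_n$ is convex and decreasing, and $0<L_{f_n}<1$. Thus the only hypothesis of the convergence theorem of Ref. [5] that is missing is $L_{f'}\le L_f$. By convexity, Newton's method converges monotonically from every starting point considered in Theorem 2.3.

## 3. One-point methods in the complex plane

Let $\mathcal P_d$, $d\ge2$, be the set of complex polynomials of degree $d$ whose zeros are simple and lie in $|z|<1$. Probabilities refer to a starting point $z_0$ uniformly distributed, with respect to area, in the disc $|z|\le10$.

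We begin with Newton's method. Let $f\in\mathcal P_d$ be monic, and put $N(z)=z-1/g(z)$ and $\lambda=1-1/d$. If $|z|>1$, the image of the unit disc under $\zeta\mapsto1/(z-\zeta)$ is convex. So $g(z)=d/(z-\zeta)$ for some $|\zeta|<1$, and

$$|N(z)-\lambda z|<\frac1d,\qquad |N(z)|<|z|\qquad(|z|>1).\tag{9}$$

By Koenigs' theorem at the repelling fixed point $\infty$, the limit $\Psi(w)=\lim_jN^j(\lambda^{-j}w)$ defines a meromorphic function on $\mathbb C\setminus\{0\}$. Adding the errors in (9), we obtain

$$\Psi(\lambda w)=N(\Psi(w)),\qquad\text{and}\qquad |\Psi(w)-w|\le1\quad\text{for } |w|>2.\tag{10}$$

Let $\mathbb T$ be the torus obtained from $\mathbb C\setminus\{0\}$ by identifying $w$ with $\lambda w$. For a zero $\xi$, let $U_\xi$ be its immediate basin, that is, the component of its basin of attraction that contains $\xi$. A horizontal strip of height $M$, taken modulo $\mathbb Z$, is an annulus of modulus $M$.

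We use the following known result. The first assertion is due to Przytycki [11]. The second is the estimate for the width of channels in Ref. [6, Proposition 7], written in the coordinate $w$.

**Lemma 3.1.** *The domain $U_\xi$ is simply connected. Suppose that it contains $m$ critical points of $N$, counted with multiplicity. Then $\mathbb T$ contains an annulus of modulus at least $\pi/\log(m+1)$ whose preimage in $\mathbb C\setminus\{0\}$ is a simply connected domain mapped by $\Psi$ into $U_\xi$.*

We denote by $\rho$ the hyperbolic distance of curvature $-1$ in $U_\xi$, and put

$$E_\xi=\{z\in U_\xi:\ |z|\le10,\ \rho(z,N(z))\le2\}.$$

**Lemma 3.2.** *For at least $d/2$ zeros $\xi$, the area of $E_\xi$ is at least $3/d$.*

**Proof.** The map $N$ has $2d-2$ critical points, and each zero of $f$ is one of them. Hence at least $d/2$ immediate basins contain at most two critical points. Take one of these basins, and let $M\ge\pi/\log3$ be the modulus of the annulus in Lemma 3.1.

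The preimage of this annulus is conformally a strip of height $M$, on which $w\mapsto\lambda w$ acts as a unit translation. In the middle half of the strip the hyperbolic density is at most $\sqrt2\,\pi/M<2$. By (10) and the Schwarz–Pick lemma, $\rho(\Psi(w),N(\Psi(w)))\le2$ for $w$ in this middle half.

The middle half projects to an annulus in $\mathbb T$ of modulus $M/2>1$. In the metric $|dw|/|w|$, every curve going around this annulus has length at least $l=\log(1/\lambda)$. By the length–area inequality, its area is at least $l^2$.

Now $1/d\le l\le\log2$, so the ring $4\le|w|\le8$ contains at least $(\log2)/(2l)$ disjoint fundamental rings of $\mathbb T$. The part of the middle half that lies in this ring therefore has Euclidean area at least $(8\log2)/d$.

Finally, (10) and the Schwarz–Pick lemma give

$$|\Psi'(w)-1|\le\frac2{|w|^2-4}\le\frac16\qquad(|w|\ge4).$$

Two points of $\{|w|\ge4\}$ can be joined within that set by a path of length at most $\pi/2$ times their distance, so $\Psi$ is injective there. Also, $\Psi$ maps the ring into $|z|\le9$. Thus the area of $E_\xi$ is at least $(5/6)^2(8\log2)/d>3/d$. □

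We now count steps. The idea of charging the steps of an orbit to pieces of area in its basin comes from Refs. [2,12], where Euclidean area is used. We use instead the density

$$|g'/g|^2=|1-L_f|^2\,|f'/f|^2,$$

whose integral between two levels of $|g|$ does not depend on the position of the zeros.

**Lemma 3.3.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $0<\varepsilon\le1$ and*

$$\Omega=\left\{z:\ \frac1{C_0}\le|g(z)|\le\frac{2d}\varepsilon\right\},\qquad I_\xi=\iint_{U_\xi\cap\Omega}\left|\frac{g'}g\right|^2dx\,dy .$$

*If $z_0\in E_\xi$, the Newton sequence satisfies $d\,|z_{j+1}-z_j|\le\varepsilon$ for some*

$$j\le C_1d\,\big(I_\xi+\log(d/\varepsilon)\big).$$

**Proof.** Write $U=U_\xi$ and $\delta_j=|z_{j+1}-z_j|=1/|g(z_j)|$. By the Schwarz–Pick lemma, $\rho(z_j,z_{j+1})\le2$ for all $j$. Let $\gamma_j$ be the hyperbolic geodesic from $z_j$ to $z_{j+1}$. Koebe's distortion theorem gives an absolute constant $K\ge1$ such that

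$$\operatorname{length}(\gamma_j)\le K\delta_j,\qquad \delta_j\le K\operatorname{dist}(z_j,\partial U).\tag{11}$$

Map $U$ conformally onto the unit disc, sending $\xi$ to $0$, and let $w_j$ correspond to $z_j$. Since $N'(\xi)=0$, Schwarz's lemma gives

$$|w_{j+1}|\le|w_j|^2.\tag{12}$$

Let $n$ be the first index for which $d\delta_n\le\varepsilon$ or $\rho(\xi,z_n)\le3$. Suppose that the second alternative occurs. The other zeros lie outside $U$, so $\operatorname{dist}(\xi,\partial U)\le2$. By Koebe's theorem, $|z_j-\xi|=O(|w_j|)$ for $j\ge n$. Then (12) shows that $O(\log(d/\varepsilon))$ further steps suffice. It is therefore enough to bound $n$.

*Estimates for an arbitrary step.* Let $j<n$. Since $\rho(\xi,z_j)=\log\frac{1+|w_j|}{1-|w_j|}>3$, we deduce from (12) that

$$\rho(\xi,z_{j+1})\le\rho(\xi,z_j)-\tfrac12.\tag{13}$$

Every zero of $f$ is at distance at least $\frac12\operatorname{dist}(z_j,\partial U)$ from $z_j$. For $\xi$ this follows from $\rho(\xi,z_j)>3$, and the other zeros are outside $U$. By (11), all these distances are at least $\delta_j/(2K)$. Consequently,

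$$|f(z_{j+1})|\le(1+2K)^d|f(z_j)|,\qquad |f(z_j)|\ge\left(\frac{\varepsilon}{2Kd}\right)^d.\tag{14}$$

Also $\delta_j\le2K(|z_j|+1)$. Together with (9), this gives $|z_j|\le\max\{10,1+4K\}$. We can thus fix an absolute constant $C_0$ such that

$$2/C_0\le|g(z_j)|\le d/\varepsilon\qquad(j<n).\tag{15}$$

*Good steps.* Put $\theta=1/(2K)$. We say that $j<n$ is good if

$$|g(z)/g(z_j)-1|\le\theta\qquad\text{whenever }\rho(z,z_j)\le2,$$

and bad otherwise. Since $g(z_j)(z_{j+1}-z_j)=-1$, a good index satisfies

$$\log\left|\frac{f(z_{j+1})}{f(z_j)}\right|=\operatorname{Re}\int_{\gamma_j}g(z)\,dz\le-1+\theta K=-\frac12.\tag{16}$$

*Bad steps.* Let $j$ be bad, and let $\psi$ map the unit disc conformally onto $U$ with $\psi(0)=z_j$. Put

$$v=\frac{g\circ\psi}{g(z_j)}-1,\qquad r_2=\tanh1,\qquad r_3=\tanh\tfrac32.$$

Since $\rho(\xi,z_j)>3$, the function $v$ is holomorphic for $|w|\le r_3$, and $v(0)=0$. By the maximum principle, every circle $|w|=r$ with $r_2\le r\le r_3$ contains a point where $|v|>\theta$.

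If $|v|>\theta/2$ on the whole of one such circle, Rouché's theorem shows that $v$ takes every value of modulus less than $\theta/2$ inside it. Otherwise, each of these circles contains an arc on which $|v|\le\theta$ and $\int|v'|\,|dw|\ge\theta/2$. By the Cauchy–Schwarz inequality, $\int|v'|^2|dw|\ge\theta^2/(8\pi r)$ on that arc. In both cases,

$$\iint_{\{|w|\le r_3,\ |v|\le\theta\}}|v'|^2\ \ge\ \kappa:=\frac{\theta^2}{8\pi}\log\frac{r_3}{r_2}.$$

By (15), $\psi$ maps this set into $\Omega$. On it we have $|v'/(1+v)|^2\ge\frac49|v'|^2$. So the hyperbolic disc of radius $3$ about $z_j$ contributes at least $4\kappa/9$ to $I_\xi$. By (13), a point belongs to at most $13$ of these discs. Hence the number $b$ of bad indices is $O(I_\xi)$.

*Conclusion.* We may suppose $n\ge1$. We have $|f(z_0)|\le11^d$. Applying (14) and (16) to the first $n-1$ steps, we obtain

$$-d\log\frac{2Kd}\varepsilon\le\log|f(z_{n-1})|\le d\log11-\frac{n-1-b}2+b\,d\log(1+2K).$$

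This gives the required bound for $n$. □

**Theorem 3.4.** *There is an absolute constant $C$ such that the following holds for every $f\in\mathcal P_d$ and $0<\varepsilon\le1$. With probability at least $1/500$, the Newton sequence converges to a zero of $f$ and satisfies*

$$d\,|z_{j+1}-z_j|\le\varepsilon\qquad\text{for some } j\le C\,d\log(d/\varepsilon).$$

*Such an iterate $z_j$ is within $\varepsilon$ of some zero of $f$.*

**Proof.** The rational function $g$ has degree $d$, and the immediate basins are disjoint. Hence

$$\sum_\xi I_\xi\le\iint_\Omega\left|\frac{g'}g\right|^2dx\,dy=2\pi d\log\frac{2C_0d}\varepsilon .$$

So at most $d/4$ zeros have $I_\xi>8\pi\log(2C_0d/\varepsilon)$. After removing them, at least $d/4$ of the zeros in Lemma 3.2 remain. Their sets $E_\xi$ have total area at least $3/4$, and thus probability at least $3/(400\pi)>1/500$. Lemma 3.3 gives the stated bound on these sets.

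The last assertion follows from $|g(z)|\le d/\min_\xi|z-\xi|$. □

**Note.** The inequality in Theorem 3.4 can be tested during the computation. If we restart from a new random point whenever $Cd\log(d/\varepsilon)$ steps have passed without success, we obtain a certified approximation in an expected total of $O(d\log(d/\varepsilon))$ steps.

Next we consider accelerations. Fix $k\ge2$ and put

$$\mathbf L_f=(L_2,\dots,L_k),\qquad L_i=\frac{f^{\,i-1}f^{(i)}}{(f')^{i}},$$

so that $L_2=L_f$. We study the one-point methods $z_{j+1}=T_f(z_j)$, where

$$T_f(z)=z-H_d\big(\mathbf L_f(z)\big)\frac{f(z)}{f'(z)}.\tag{17}$$

The function $H_d$ may depend on the degree. Where $ff'\ne0$, (17) is the general form of a method that uses $f,\dots,f^{(k)}$ at one point, commutes with affine changes of variable, and is unchanged when $f$ is multiplied by a constant. For $k=2$ it is the form studied by Gander [4].

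For a linear function, $\mathbf L_f=0$. For $f=z^d$, $\mathbf L_f$ is the constant vector $\Lambda_d$ with entries $\prod_{h=1}^{i-1}(1-h/d)$. We call the method *regular* if there is $A>0$ such that, for all large $d$:

(i) $H_d(0)=1$.

(ii) If $\mathbf L^*\in\{0,\Lambda_d\}$ and $\|\mathbf L-\mathbf L^*\|\le d^{-A}$, then $H_d(\mathbf L)$ is defined and $|H_d(\mathbf L)-H_d(\mathbf L^*)|\le d^{-2}$.

We call it *rational* if $H_d=H$ is a fixed rational function with $H(0)=1$, whose denominator does not vanish at $0$ or at $\Lambda_d$ for large $d$. A rational method is regular. Indeed, its denominator at $\Lambda_d$ is a non-zero polynomial in $1/d$, so its modulus is at least a fixed negative power of $d$.

For $f=z^d$ we have $T_f(z)=\lambda_dz$, where $\lambda_d=1-H_d(\Lambda_d)/d$. We define the *gain* of the method by

$$s_d=d\,(1-|\lambda_d|).$$

Newton's method has gain $1$. We show that a large gain forces a small probability of success. The reason is that long steps jump over a circle of zeros. A related failure is known for Laguerre's method applied to $z^d-1$ (see Ref. [3]).

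**Theorem 3.5.** *For every regular method there is a constant $C$ with the following property. If $d$ is large and $s_d>0$, there is a trinomial $f\in\mathcal P_d$ such that, with probability at least*

$$1-\frac{C\log d}{s_d},$$

*the whole sequence is defined and stays at distance greater than $1/d$ from the zeros of $f$.*

**Proof.** For $3\le a\le4$ let

$$\varphi(z)=z^d-z+a.$$

For large $d$, its zeros satisfy $1<|z|\le1+2/d$. They are simple, because the zeros of $\varphi'$ lie in $|z|<1$. We take $f(z)=\varphi(2z)$. By affine invariance, we may work with $\varphi$ and a starting point uniformly distributed in $|z|\le20$.

Put $B=2(A+k+4)$ and $\omega=B(\log d)/d$. If $|z|\ge1+\omega$, the derivatives of $\varphi$ of orders $0,\dots,k$ agree with those of $z^d$ up to a relative error $O(d^{-B/2})$. Since $|\lambda_d|<1$, we have $|H_d(\Lambda_d)|\le2d$. Then (ii) gives

$$|T_\varphi(z)-\lambda_dz|\le\frac{2|z|}{d^3}\qquad(|z|\ge1+\omega).\tag{18}$$

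If $|z|\le1-\omega$, these derivatives agree with those of $a-z$ up to an error $O(d^{k-B})$. By (i) and (ii),

$$|T_\varphi(z)-a|\le\frac6{d^2}\qquad(|z|\le1-\omega).\tag{19}$$

Both estimates are uniform in $a$.

We say that $r\in[0,20]$ is *resonant* if $\big||\lambda_d|^jr-1\big|\le2\omega$ for some $j\ge0$. Only indices with $|\lambda_d|^j\ge1/40$ can occur, and each contributes an interval of length $4\omega|\lambda_d|^{-j}$. So the resonant numbers form a set of measure at most

$$\frac{160\,\omega}{1-|\lambda_d|}=\frac{160B\log d}{s_d}.\tag{20}$$

Take $C=160B$. If (20) is at least $1$, there is nothing to prove. Otherwise $s_d\ge7$, and we can choose a non-resonant $a\in[3,4]$.

Let $V$ be the set of points $z$ such that $|z-\zeta|\le6/d^2$ for some $\zeta$ with $|\zeta|\le20$ and $|\zeta|$ non-resonant. We claim that $T_\varphi(V)\subseteq V$. Take such a pair $z,\zeta$. If $|\zeta|<1-2\omega$, the claim follows from (19) and the choice of $a$. Otherwise $|\zeta|>1+2\omega$, and (18) gives

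$$|T_\varphi(z)-\lambda_d\zeta|\le\left(1-\frac{s_d}d\right)\frac6{d^2}+\frac{42}{d^3}\le\frac6{d^2}.$$

Since $|\lambda_d\zeta|$ is again non-resonant, the claim holds.

The set $V$ does not meet the annulus $\big||z|-1\big|\le\omega$, so its distance to the zeros of $\varphi$ exceeds $2/d$. Finally, the density of $|z_0|$ is less than $1$, so the probability that $z_0\notin V$ is at most (20). □

A small gain, on the other hand, makes the method slow on a cluster of zeros.

**Lemma 3.6.** *Consider a regular method. Let $d$ be large, let $0<\varepsilon\le1$, and suppose $s_d\le s$, where $1\le s\le d/4$. For $f(z)=z^d-(\varepsilon/2)^d$, the probability of coming within $\varepsilon$ of a zero in fewer than $\frac d{8s}\log\frac1\varepsilon$ steps is at most $\varepsilon/25$.*

**Proof.** For $|z|\ge\varepsilon$ we have $|f(z)/z^d-1|\le2^{-d}$, and the derivatives of $f$ are those of $z^d$. By (ii),

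$$|T_f(z)|\ge\left((1-2^{-d})|\lambda_d|-3d^{-3}\right)|z|\ge\left(1-\frac{2s}d\right)|z|\ge e^{-4s/d}|z|.$$

A point within $\varepsilon$ of a zero has modulus less than $2\varepsilon$. If $|z_0|\ge2\sqrt\varepsilon$, at least $\frac d{8s}\log\frac1\varepsilon$ steps are needed to reach such a point. The remaining starting points have probability $\varepsilon/25$. □

**Theorem 3.7.** *Let a rational method* (17) *and $0<\beta<1$ be given. There is $c>0$ such that, for all large $d$ and all $0<\varepsilon\le1/d$, some $f\in\mathcal P_d$ has the following property. The probability of coming within $\varepsilon$ of a zero in at most*

$$c\,d\log(1/\varepsilon)$$

*steps is less than $\beta$. For a regular method, the same holds with $c\,d\log(1/\varepsilon)/\log d$ steps.*

**Proof.** For a rational method, $\lambda_d$ is a rational function of $d$. So either $|\lambda_d|\to\infty$, or $\lambda_d=\lambda_\infty+O(1/d)$ for some $\lambda_\infty\in\mathbb C$.

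If $|\lambda_\infty|<1$, then $s_d$ is of order $d$. By Theorem 3.5, there is a polynomial for which the probability of ever coming within $\varepsilon$ of a zero is $O((\log d)/d)$. In all other cases $s_d$ is bounded above, and we apply Lemma 3.6 with a constant $s$.

For a regular method, let $C$ be the constant of Theorem 3.5 and put $s=(C/\beta)\log d$. We apply Theorem 3.5 if $s_d>s$, and Lemma 3.6 if $s_d\le s$. □

For $\varepsilon\le1/d$ we have $\log(d/\varepsilon)\le2\log(1/\varepsilon)$. Theorems 3.4 and 3.7 therefore give the following result.

**Corollary 3.8.** *Let $d$ be large and $0<\varepsilon\le1/d$. Consider the number of steps needed to come within $\varepsilon$ of a zero with probability at least $1/500$ for every $f\in\mathcal P_d$. For Newton's method this number has exact order $d\log(1/\varepsilon)$. No rational method* (17) *improves on it by more than a constant factor, and no regular method by more than a factor $O(\log d)$. These constants, and the threshold for $d$, depend on the method.*

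## 4. Examples

We apply the preceding results to some classical methods, and then to one explicit equation.

**Example 1.** Table 1 lists several regular methods with $k=2$. Square roots are principal values, and the gains are obtained by putting $L=1-1/d$.

Table 1. Gains of some one-point methods

| Method | $H_d(L)$ | $s_d$ |
|---|---|---|
| Newton | $1$ | $1$ |
| Chebyshev | $1+L/2$ | $(3d-1)/(2d)$ |
| Halley | $2/(2-L)$ | $2d/(d+1)$ |
| Ostrowski (square root) | $(1-L)^{-1/2}$ | $\sqrt d$ |
| Super-Halley | $(2-L)/(2-2L)$ | $(d+1)/2$ |
| Schröder | $1/(1-L)$ | $d$ |
| Laguerre | $d\big/\big(1+\sqrt{(d-1)(d-1-dL)}\big)$ | $d$ |

By Lemma 3.6, the first three methods need at least a constant times $d\log(1/\varepsilon)$ steps on some polynomials. By Theorem 3.5, the worst-case probability of convergence to a zero is $O((\log d)/\sqrt d)$ for Ostrowski's method, and $O((\log d)/d)$ for the last three.

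In the Chebyshev–Halley family

$$H(L)=1+\frac{L}{2(1-\alpha L)},$$

the gain is bounded whenever $\alpha\ne1$. So the Super-Halley method is the only member with unbounded gain.

**Example 2.** Apply the Super-Halley method to

$$z^d-z+3=0.$$

Here $\lambda_d=(d-1)/(2d)$ tends to $1/2$, so $a=3$ is non-resonant for large $d$. By (18) and (19), the third iterate of the method maps the disc $|z-3|\le1/2$ holomorphically into the disc $|z-3|\le6/d^2$. Hence there is an attracting cycle of period three, which tends to

$$3\ \longmapsto\ \tfrac32\ \longmapsto\ \tfrac34\ \longmapsto\ 3$$

as $d\to\infty$. The proof of Theorem 3.5 shows that this cycle attracts every point of $|z|\le20$, except possibly those within $O((\log d)/d)$ of the circles of radii $1,2,4,8,16$.

For the same equation and the same disc of starting points, Theorem 3.4 shows that Newton's method comes within $\varepsilon\le1$ of a zero in $O(d\log(d/\varepsilon))$ steps with probability at least $1/500$.
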